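# The Price of Large Spread in Verifiable Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-spread ensembles admit exact robustness verification in polynomial time, because different trees must keep their thresholds far apart. So far, the predictive cost of this restriction has only been measured experimentally. In this paper, we determine its worst-case exponent. Suppose that an ordinary ensemble of $m$ shallow trees is robust at $L_\infty$-radius $R$. We give a randomized algorithm, using no training data, that turns it into a large-spread ensemble of polynomial size with essentially the same robustness at radius $R/m^{3/2+o(1)}$. We then prove that the exponent $3/2$ is optimal. For every $\delta>0$, there are tasks where the original ensemble is perfectly robust, yet every ensemble that is large-spread for radius $R/m^{3/2-\delta}$ either has $2^{m^{\Omega(1)}}$ nodes or has accuracy at most $1/2+o(1)$. The lower bound is unconditional. It also covers boosted ensembles with arbitrary real scores and the recently introduced well-typed ensembles.

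## 1 Introduction

Tree ensembles are widely used for classification, including in settings where an attacker may tamper with their inputs. Unfortunately, verifying their robustness is NP-hard [1]. Calzavara, Cazzaro, Pibiri and Prezza [2] proposed to avoid this problem by training *large-spread* ensembles. In such a model, thresholds that different trees place on the same feature are more than $2k$ apart, where $k$ is the attacker's budget. Robustness can then be verified in near-linear time. The approach was later extended to boosted ensembles [3] and to the more permissive *well-typed* ensembles [4].

These papers prove that the trained models are easy to verify, and they rely on experiments to show that the models are accurate. This leaves a natural question. Suppose that a task is solved by an ordinary ensemble of $m$ trees, robustly at radius $R$. *For which budgets $k$ must there be a large-spread ensemble of reasonable size that does equally well?* The size requirement matters: any ensemble can be unfolded into one exponentially large tree, and a single tree is always large-spread.

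One might expect the answer $k\approx R/m$, which leaves just enough room to give each tree its own thresholds. We show that the answer is $k\approx R/m^{3/2}$.

**Contributions.**

1. We present an algorithm that enforces the large-spread condition on any majority-voting ensemble. For trees of constant or logarithmic depth $D$, it loses a factor $O(m^{3/2}\sqrt D)$ in radius and an arbitrarily small constant amount of robustness (Section 3).
2. We prove that the exponent cannot be improved by any training algorithm, even one that outputs well-typed boosted ensembles of size $2^{m^{o(1)}}$. Beyond the threshold, accuracy can drop to that of random guessing, even in the absence of attacks (Section 4).

## 2 Background

We first recall the models and the security property under study. Table 1 collects the main notation.

| Symbol | Meaning |
|---|---|
| $x\in\mathbb R^d$, $y\in\{\pm1\}$ | Instance and label |
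| $m$, $D$, $N$ | Number of trees, maximum depth, total number of nodes |
| $F_T$ | Score of the ensemble $T$ |
| $R$ | Radius at which the original ensemble is robust |
| $k$ | Budget for which verifiability is required |

*Table 1: Notation.*

### 2.1 Tree Ensembles

An internal node $\sigma(f,v)$ of a decision tree sends $x$ to the left if $x_f\le v$, and to the right otherwise. The output $t(x)$ of a tree is the value in the leaf reached by $x$.

An *additive ensemble* $T=\{t_1,\dots,t_m\}$ has real leaf values and score $F_T(x)=\sum_j t_j(x)$. It predicts $+1$ iff $F_T(x)\ge0$. This covers boosted ensembles. A *majority-voting ensemble* is the special case where leaves hold $\pm1$ and $m$ is odd.

### 2.2 Robustness

For $1\le p\le\infty$, let $A_{p,k}(x)=\{z:\|z-x\|_p\le k\}$. A classifier is *robust* on $(x,y)$ against $A_{p,k}$ if it predicts $y$ on all of $A_{p,k}(x)$. Its *robustness* on a distribution is the probability of this event, and its *accuracy* is its robustness for $k=0$. Robustness against $A_{\infty,k}$ implies robustness against every $A_{p,k}$.

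### 2.3 Verifiable Ensembles

Two nodes $\sigma(f,v)$ and $\sigma(f,v')$ *overlap* if they belong to different trees and $|v-v'|\le2k$.

**Definition 1 (Large-Spread Ensemble [2]).** An ensemble is *large-spread for $k$* if no two of its nodes overlap.

For such majority-voting ensembles, robustness against $A_{p,k}$ can be decided in $O(N+m\log m)$ time [2]. The type system of [4] tolerates an overlap when the path conditions of the two nodes are jointly unsatisfiable. We only need the resulting semantic property, which we take as the definition.

**Definition 2 (Well-Typed Ensemble [4]).** An ensemble is *well-typed for $k$* if no instance reaches two overlapping nodes.

Every large-spread ensemble is well-typed, and both properties are preserved when $k$ decreases.

## 3 Enforcing the Large-Spread Condition

### 3.1 Key Intuitions

Consider three trees, where $t_1$ and $t_2$ both test $x_1\le10$ and return opposite labels. Their votes always cancel, so the ensemble is exactly as robust as $t_3$. If we move the two thresholds to $9$ and $11$, then $t_1$ and $t_2$ agree on the interval $(9,11]$ and overrule $t_3$ there. Thus separating thresholds can cause errors on instances that were robust at a very large radius.

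We dilute these errors by using $q$ copies of the ensemble. Each copy rounds its input to a grid of width $R$, and the grids of different copies are evenly staggered. Within a copy, the $m$ trees place their rounding boundaries side by side, in random order. On any instance, each feature is then rounded inconsistently by at most one copy.

The copies together have an expected margin of at least $q$. The inconsistencies add noise of order $\sqrt{mD}$, *whatever the value of $q$*. Hence $q\approx\sqrt{mD}$ copies suffice, and the $qm$ trees get spread $R/(qm)$.

### 3.2 Proposed Algorithm

**Algorithm 1:** $\mathrm{Stagger}(T,R,q)$

1. Let $h=R/(qm)$.
2. For each feature $f$, draw a uniform $\theta_f\in[0,R)$ and a uniform bijection $\pi_f:\{1,\dots,m\}\to\{0,\dots,m-1\}$, all independently. For $0\le a<q$, let $b_{f,a}=\theta_f+amh$.
3. For each tree $t_j$ and each $0\le a<q$, obtain $t_{j,a}$ from $t_j$ by replacing every $\sigma(f,v)$ with
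$$\sigma\Big(f,\ b_{f,a}+\pi_f(j)h+R\big\lfloor (v-b_{f,a})/R\big\rfloor\Big).$$
4. Return the $qm$ trees $t_{j,a}$.

The algorithm takes $O(qN+dm)$ arithmetic operations. Its guarantee is proved in Appendix A.

**Theorem 1.** *Let $T$ be a majority-voting ensemble of $m$ trees of depth at most $D$. Let $q$ be odd and $0\le k<R/(2qm)$. Then $T^*=\mathrm{Stagger}(T,R,q)$ is always large-spread for $k$. If $yF_T(z)\ge\gamma>0$ for all $z\in A_{\infty,R}(x)$, then $T^*$ is robust on $(x,y)$ against $A_{\infty,k}$ with probability at least*
$$1-\frac{8mD}{(\gamma q)^2}-\frac{4D}{\gamma q}.$$

Whenever $T$ is robust on $(x,y)$ against $A_{\infty,R}$, we can take $\gamma=1$. So, on every distribution, any odd $q\ge\max\{4\sqrt{mD/\varepsilon},\,8D/\varepsilon\}$ loses at most $\varepsilon$ of robustness in expectation. Instances with a voting margin well above $\sqrt{mD}+D$ need only one copy.

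## 4 Limits of Verifiable Ensembles

Algorithm 1 only copies trees and moves thresholds. A training algorithm could also grow deeper trees, choose real scores or exploit path conditions. We now show that none of this improves the exponent.

### 4.1 Key Intuitions

Our hard task has many real features, called *switches*. Each tree reads an address and a sign from its own private features, and multiplies that sign by the sign of the addressed switch. A constant number of trees point to each switch. Their votes cancel for all switches but one, which determines the label.

Divide the range of a switch into $K$ windows, with $K$ somewhat below $\sqrt m$. If $k\gg R/m^{3/2}$, then far fewer than $m$ trees can react when the switch crosses a window. These trees cannot locate enough of the pointers to tell whether the switch matters. So a model that responds to the decisive switch also responds to the irrelevant ones. Each of them contributes noise of about $1/K$ times the signal, and the total noise $\sqrt m/K$ drowns the signal.

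This picture assumes that the switches contribute additively and on a common scale. Deep trees with arbitrary real scores need satisfy neither assumption. Most of the proof is devoted to removing them.

### 4.2 Lower Bound

The following theorem is proved in Appendix B.

**Theorem 2.** *Fix $\delta\in(0,1]$ and $R>0$. For every sufficiently large odd $m$, there are a majority-voting ensemble $T$ of $m$ trees of depth at most $\log_2m$, and a distribution $\mu$ with balanced labels, such that:*

1. *$T$ has robustness $1$ on $\mu$ against $A_{\infty,R}$;*
2. *every additive ensemble with at most $2^{m^{\delta/10}}$ nodes that is well-typed for some $k\ge R/m^{3/2-\delta}$ has accuracy at most $1/2+o(1)$ on $\mu$.*

*The $o(1)$ term depends only on $\delta$ and $m$, and vanishes as $m\to\infty$.*

### 4.3 Take-Away Messages

Fix $\delta\in(0,1]$ and consider ensembles of $m$ trees of logarithmic depth.

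- If $k\le R/m^{3/2+\delta}$, verifiability costs only $o(1)$ in robustness and a polynomial increase in size, on every task. This is Theorem 1 with $q\approx m^{(1+\delta)/2}$.
- If $k\ge R/m^{3/2-\delta}$, it can cost all predictive power.
- The positive result uses the most restrictive class, large-spread majority voting. The negative result holds for the most permissive one, well-typed additive ensembles. Hence the classes of [2], [3] and [4] have the same worst-case exponent.

These statements hold for every attacker $A_{p,k}$ against the new model, provided that $R$ is an $L_\infty$-radius. If $T$ is only robust against $A_{p,R}$, it is still robust at $L_\infty$-radius $R/(mD)^{1/p}$, because an attack only needs to change the features on its $m$ prediction paths. Under that weaker hypothesis, our results place the exponent between $3/2$ and $3/2+1/p$.

## 5 Related Work

The closest work is the line on verifiable learning [2, 3, 4]. Its training algorithms guarantee the verifiability of the returned model, but not its accuracy, and the algorithm of [2] may fail to return one. The authors of [4] show that typing accepts strictly more ensembles and helps in practice. Our lower bound is asymptotic and worst-case, so it is compatible with those experiments. We are not aware of earlier approximation guarantees or size lower bounds for these classes. Vidal and Schiffer [5] study the exact conversion of an ensemble into a single tree.

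Voting over staggered quantizations of the input is an idea of Levine and Feizi [6], who use it to certify $L_1$-robustness. It is also a form of Latin hypercube sampling [7]. In their method, each copy of the base classifier sees one consistently quantized input, so the trees within a copy could still overlap. Separating those trees is what creates the noise analyzed in Theorem 1.

The lower bound uses standard tools from the analysis of Boolean functions [8], including the sensitivity bound for polynomial threshold functions of [9]. Lemma 4 adapts the classical simulation of certificates by decision trees [10]. Lemma 6 and the first two steps of Lemma 7 are in the spirit of the restriction lemma of Kabanets, Kane and Lu [11]. We give direct proofs of the qualitative statements that we need.

## 6 Conclusion

For shallow trees, the large-spread condition costs a factor $m^{3/2\pm o(1)}$ in $L_\infty$-radius in the worst case. A simple randomized conversion achieves this factor, and neither boosting nor typing improves its exponent. We leave open the exact exponent when the original model is only $L_p$-robust, and the exponent when no robust instance at all may be lost.

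## Appendix A: Proof of Theorem 1

Fix $(x,y)$ as in the theorem and let $Z=yF_{T^*}(x)$. Define the point $x^{j,a}$ by
$$x^{j,a}_f=b_{f,a}+R\left\lceil\frac{x_f-b_{f,a}-\pi_f(j)h}{R}\right\rceil .$$
We have $x^{j,a}_f\le v$ exactly when $x_f$ is at most the threshold that replaces $v$ in Algorithm 1. Hence $t_{j,a}(x)=t_j(x^{j,a})$.

Let $\xi_{f,a}\in(0,R]$ be congruent to $x_f-b_{f,a}$ modulo $R$. Then
$$x^{j,a}_f=x_f-\xi_{f,a}+R\cdot\mathbf 1[\pi_f(j)h<\xi_{f,a}].\tag{1}$$
Since $mh=R/q$, exactly one copy $a=a(f)$ has $\xi_{f,a}\le mh$. This copy is uniformly distributed and determined by $\theta_f$. In all other copies, the indicator in (1) equals $1$ for every $\pi_f$.

Let $E_{f,j,a}$ be the event that $f$ is tested on the path of $x$ in $t_{j,a}$. The path up to the first test of $f$ depends only on other features. So $E_{f,j,a}$ is independent of $(\theta_f,\pi_f)$. Also, $\sum_f\Pr[E_{f,j,a}]\le D$.

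**Lemma 1.** $\mathbb E[Z\mid\theta]\ge\gamma q$.

*Proof.* By (1), every $x^{j,a}$ lies in $A_{\infty,R}(x)$. Given $\theta$, its distribution does not depend on $j$, because the values $\pi_f(j)$ are uniform and independent across features. Therefore
$$\mathbb E[Z\mid\theta]=\sum_a\mathbb E\big[yF_T(x^{1,a})\mid\theta\big]\ge\gamma q.\qquad\square$$

**Lemma 2.** $\mathbb E[\operatorname{Var}(Z\mid\theta)]\le2mD$.

*Proof.* The variance is zero if $m=1$, so let $m>1$. Fix all random choices except $\pi_f$. By (1), $Z$ is a constant plus $\sum_{j\in S}c_j$, where
$$S=\{j:\pi_f(j)h<\xi_{f,a(f)}\}$$
is a uniform subset of a fixed size $\alpha m$. Here $|c_j|\le2$, and $c_j=0$ unless $E_{f,j,a(f)}$ holds. With $\bar c$ the mean of the $c_j$, the variance of this sum is
$$\alpha(1-\alpha)\frac m{m-1}\sum_j(c_j-\bar c)^2\le\frac12\sum_jc_j^2\le2\sum_j\mathbf 1[E_{f,j,a(f)}].$$

The Efron–Stein inequality [12] bounds the variance of a function of independent variables by the sum of its expected one-variable variances. Applying it to the $\pi_f$ and averaging over $\theta$ gives
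$$\mathbb E[\operatorname{Var}(Z\mid\theta)]\le2\sum_{f,j,a}\Pr[a(f)=a]\Pr[E_{f,j,a}]\le2mD.\qquad\square$$

*Proof of Theorem 1.* The thresholds of $t_{j,a}$ on feature $f$ lie in the lattice
$$\theta_f+(am+\pi_f(j))h+R\mathbb Z.$$
The integers $am+\pi_f(j)$ are distinct modulo $qm$. Thus thresholds of different trees are at least $h>2k$ apart.

By Lemmas 1 and 2 and Chebyshev's inequality conditioned on $\theta$, we have $\Pr[Z\le\gamma q/2]\le8mD/(\gamma q)^2$.

Call $t_{j,a}$ *exposed* if, for some $f$ tested on the path of $x$, the value $x_f$ is within $k$ of the above lattice. A tree that is not exposed is constant on $A_{\infty,k}(x)$. The value $x_f$ is within $k$ of the lattice with probability $2k/R<1/(qm)$, independently of $E_{f,j,a}$. So the expected number of exposed trees is at most $D$. By Markov's inequality, this number is below $\gamma q/4$ except with probability $4D/(\gamma q)$.

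Each exposed tree can lower the signed score by at most $2$. Outside the two failure events, the signed score is therefore positive on all of $A_{\infty,k}(x)$. $\square$

## Appendix B: Proof of Theorem 2

By rescaling, assume $R=1/2$. Let $L=\lfloor3/\delta\rfloor+1$, so that $4\le L\le4/\delta$ and $3/L<\delta$. Let $n$ be the largest power of two with $2Ln^{2L}<m$, and set
$$w=n^{2L},\qquad K=n^{L-3},\qquad W=n^{2L-3},\qquad \ell=5L.$$
All asymptotic notation is for fixed $L$ and $n\to\infty$, uniformly over ensembles. "With high probability" (w.h.p.) means with probability $1-o(1)$.

We have $n=\Theta(m^{1/(2L)})$ and $KW=\Theta(m^{3/2-3/L})$. It therefore suffices to consider ensembles that have at most $2^{n/3}$ nodes and are well-typed for $k=1/(KW)$.

### B.1 The Hard Task

**Features.** There are $w$ *switches* $s_1,\dots,s_w$, with values in the grid of points $\tau_i=-1+2i/K$, $0\le i\le K$.

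There are also $2Lw$ *blocks*, each consisting of $\log_2w+2$ features with values $\pm1$. Block $j$ encodes an address $\alpha_j\in[w]$ and a sign $u_j$. It stores a *mask* $\rho_j\in\{\pm1\}$, the product $\rho_ju_j$, and the product of $\rho_j$ with each $\pm1$ bit of $\alpha_j$.

A *unit* is a switch or a block. Let $X$ be the product of the value sets of all units.

**The ensemble $T$.** Tree $j$ reads block $j$, using threshold $0$ throughout. It returns $u_j$ if $s_{\alpha_j}>0$, and $-u_j$ otherwise. Its depth is $\log_2w+3\le\log_2m$. The remaining $m-2Lw$ trees are leaves whose values sum to $1$.

**Gadgets.** A *layout* is a bijection $\lambda:[w]\times[2L]\to[2Lw]$. *Gadget* $f$ consists of the switch $s_f$ and the blocks $\lambda(f,1),\dots,\lambda(f,2L)$, all of which receive address $f$. Its *state* is the pair $(s,u)$ formed by its switch value and its $2L$ signs.

A state is *neutral* if the signs sum to zero. Let $\nu$ be the following distribution on neutral states. The signs are uniform among balanced vectors. Independently, $s$ is uniform on $\{-1,1\}$ with probability $1/2$, and uniform on the whole grid otherwise. Every neutral state has mass $\Omega(1/K)$.

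For a vector $z$ of $w$ states, $z[f\leftarrow a]$ denotes $z$ with its $f$-th state replaced by $a$. We write $\mathbf 1$ for the all-ones vector of signs.

**The distribution $\mu$.** Independently draw uniform masks, a uniform layout, $z\sim\nu^w$, a uniform $f\in[w]$ and a uniform $y\in\{\pm1\}$. The instance is the one with states $z[f\leftarrow(y,\mathbf 1)]$, and its label is $y$.

A perturbation of size $1/2$ changes no decoded block and preserves the sign of $s_f$. Gadget $f$ thus contributes $2Ly$ to the score of $T$. Every neutral gadget contributes zero, whatever the value of its switch. This proves item 1 of the theorem.

### B.2 Normalization

**Lemma 3.** *Take an additive ensemble with at most $2^{n/3}$ nodes that is well-typed for $k$. At a loss of $o(1)$ in accuracy, we may assume that the masks are fixed and that:*

- **(N1)** *every path tests at most $n$ distinct units;*
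- **(N2)** *no instance of $X$ reaches two overlapping nodes;*
- **(N3)** *at most $n^{5L}$ trees are not leaves.*

*Proof.* Bypass every node whose threshold is outside $[-1,1)$, since its outcome is constant on $X$. Then replace with a leaf every node that tests the $(n+1)$-th distinct unit on its path. This gives (N1) and preserves (N2).

To bound the loss, condition on the layout, $f$, $y$ and all signs. The masks and the switches other than $s_f$ are independent. Any test on a block has each outcome with probability $1/2$. Any test on a switch other than $s_f$ has each outcome with probability at most $3/4$. So a given replaced node is reached with probability at most $(3/4)^{n-1}$. The total loss is at most $2^{n/3}(3/4)^{n-1}=o(1)$.

Every instance reaches every root. By (N2), at most $1/k=n^{3L-6}$ roots test any one feature. There are at most $n^{2L+1}$ features for large $n$, which gives (N3). Finally, fix the masks that maximize the conditional accuracy. $\square$

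From now on, let $F$ be the score of the normalized ensemble. Given a layout, we also regard $F$ as a function of the vector of states. Define
$$P_f(z)=F\big(z[f\leftarrow(-1,\mathbf 1)]\big).$$
Let $\mathcal C_f$ be the event that both $z[f\leftarrow(-1,\mathbf 1)]$ and $z[f\leftarrow(1,\mathbf 1)]$ are classified correctly. The accuracy is at most $\frac12+\frac12\Pr[\mathcal C_f]$, so our goal is to prove $\Pr[\mathcal C_f]=o(1)$.

### B.3 Relevant Switches Look Like Irrelevant Ones

**Lemma 4.** *For each $f\in[w]$ and $i\in[K]$, there is a deterministic adaptive procedure that, on any $x\in X$, queries at most $3w/n$ units, never queries $s_f$, and outputs*
$$F(x[s_f\leftarrow\tau_i])-F(x[s_f\leftarrow\tau_{i-1}]).$$

*Proof.* Let $x'=x[s_f\leftarrow\tau_{i-1}]$. A tree contributes to the difference only if the path of $x'$ tests $s_f$ with a threshold in $[\tau_{i-1},\tau_i)$. Split this window into $W$ half-open intervals of length $2k$.

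Fix one interval. Consider the nodes that test $s_f$ with a threshold in it and have no proper ancestor of this kind. The instances of $X$ reaching such a node form a *box*, that is, a product set over the units. By (N1), each box constrains at most $n$ units. The boxes are pairwise disjoint: within a tree because neither node is an ancestor of the other, and across trees by (N2).

We find the box containing $x'$, if any, as follows. Call a box *alive* if it is nonempty and consistent with the unit values known so far. While some alive box constrains an unknown unit, choose one such box and query all its unknown constrained units.

Any other alive box is disjoint from the chosen one in some coordinate. That unit is constrained by both boxes, and it was unknown, since both were alive. So every alive box loses an unknown constrained unit in each round. The process ends after at most $n$ rounds and $n^2$ queries. At that point a box is alive iff it contains $x'$.

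Doing this for every interval identifies at most $W$ trees, including all that contribute. Evaluate each of them on both inputs. The total number of queries is at most $W(n^2+2n)\le3w/n$. $\square$

In what follows, sums over $a$ range over all neutral states.

**Lemma 5.** *Draw the layout, $z\sim\nu^w$ and uniform $f,g\in[w]$ independently. W.h.p., the event $\mathcal C_f$ implies*
$$0<|P_f(z)|\le4\sum_a\big|P_g(z[f\leftarrow a])-P_g(z)\big|.$$

*Proof.* Let
$$\Delta_i=F(z[f\leftarrow(\tau_i,\mathbf 1)])-F(z[f\leftarrow(\tau_{i-1},\mathbf 1)]).$$
On $\mathcal C_f$, the score is negative at $\tau_0=-1$ and nonnegative at $\tau_K=1$. Hence
$$0<|P_f(z)|\le\sum_{i=1}^K|\Delta_i|.\tag{2}$$
Compute each $\Delta_i$ by running the procedure of Lemma 4 on the instance $z[f\leftarrow(-1,\mathbf 1)]$. We establish two properties of these $K$ runs.

*First, w.h.p. no run queries $L$ or more blocks of gadget $f$.* Condition on $z$ and $f$. During one run, reveal $\lambda^{-1}(j)$ whenever block $j$ is queried. Queries to switches reveal nothing about $\lambda$. Each new block belongs to gadget $f$ with conditional probability at most $2L/(2Lw-3w/n)\le2/w$. So the run finds $L$ such blocks with probability at most $(3w/n)^L(2/w)^L=(6/n)^L$. A union bound over the $K=n^{L-3}$ runs proves the claim.

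*Second, most of the sum in (2) comes from runs that avoid gadget $g$.* Let $\Lambda$ be the set of $i$ whose run queries no unit of gadget $g$. The runs are independent of $g$, and each touches at most $3w/n$ gadgets. By Markov's inequality, except with probability $6/n+1/w$, we have $g\ne f$ and
$$\sum_{i=1}^K|\Delta_i|\le2\sum_{i\in\Lambda}|\Delta_i|.\tag{3}$$

Assume both properties. For $i\in\Lambda$, choose a balanced sign vector $u^i$ that equals $+1$ on the blocks of gadget $f$ queried by run $i$. This is possible because there are fewer than $L$ of them. Now change the signs of gadget $f$ to $u^i$, and the state of gadget $g$ to $(-1,\mathbf 1)$. No queried unit changes, so the run returns the same value. Since the procedure is correct on all of $X$,
$$\Delta_i=P_g(z[f\leftarrow(\tau_i,u^i)])-P_g(z[f\leftarrow(\tau_{i-1},u^i)]).$$
Each neutral state occurs in at most two of these identities. The triangle inequality gives
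$$\sum_{i\in\Lambda}|\Delta_i|\le2\sum_a|P_g(z[f\leftarrow a])-P_g(z)|.$$
Combining this with (2) and (3) proves the lemma. $\square$

### B.4 Most Switches Have Little Effect

For $\varphi:\{0,1\}^r\to\mathbb R$, let $\|\varphi\|=(\mathbb E\,\varphi(\omega)^2)^{1/2}$ with $\omega$ uniform, and let $\deg\varphi$ be its multilinear degree. We write $\omega\oplus e_i$ for $\omega$ with bit $i$ flipped. We use three known facts.

**Fact 1** (total influence [8, Ch. 2]). $\sum_i\mathbb E\,(\varphi(\omega)-\varphi(\omega\oplus e_i))^2\le4\deg(\varphi)\,\|\varphi\|^2$.

**Fact 2** (Bonami and Paley–Zygmund inequalities [8, Ch. 9]). If $\deg\varphi\le\ell$, then $\Pr[|\varphi(\omega)|\ge\|\varphi\|/2]\ge9^{1-\ell}/16$.

**Fact 3** ([9]). Let $\chi=\mathbf 1[\varphi>0]$, where $\deg\varphi$ is bounded by a constant. For uniform $\omega$ and $i$, we have $\Pr[\chi(\omega)\ne\chi(\omega\oplus e_i)]\to0$ as $r\to\infty$, uniformly in $\varphi$.

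Set $C=2^{\ell+1}$.

**Lemma 6.** *If $\varphi:\{0,1\}^n\to\mathbb R$ has degree at most $\ell$, then*
$$\Pr_{\omega,i}\big[|\varphi(\omega\oplus e_i)|>C|\varphi(\omega)|\big]=o(1).$$

*Proof.* Call this probability $\beta$. Let
$$\chi_i(\omega)=\mathbf 1[\varphi(\omega\oplus e_i)^2-C^2\varphi(\omega)^2>0],$$
a threshold function of degree at most $2\ell$. Draw $\omega$ and $i_0,\dots,i_\ell$ uniformly and independently. By Jensen's inequality, all the values $\chi_{i_j}(\omega)$ equal $1$ with probability at least $\beta^{\ell+1}$.

W.h.p. the indices are distinct, and each $\chi_{i_j}$ is constant on the subcube through $\omega$ spanned by the other $\ell$ directions. This follows from Fact 3 and a union bound over a constant number of edges, each of which is uniform and independent of $i_j$.

Suppose both events occur, and consider the subcube through $\omega$ spanned by all $\ell+1$ directions. On every edge directed away from $\omega$, the value of $|\varphi|$ at the head exceeds $C$ times its value at the tail. So $|\varphi|$ at the corner opposite to $\omega$ exceeds the sum of $|\varphi|$ over the other $C-1$ vertices. This is impossible, because the alternating sum of a polynomial of degree at most $\ell$ over this subcube is zero. Hence $\beta^{\ell+1}=o(1)$. $\square$

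**Lemma 7.** *Fix a layout and $g$, and let $P=P_g$. For $z\sim\nu^w$ and an independent uniform $f\in[w]$, w.h.p.*
$$\sum_a|P(z[f\leftarrow a])-P(z)|\le|P(z)|/8.$$

*Proof.* Draw another independent $z'\sim\nu^w$. For $A\subseteq[w]$, let $z^A$ agree with $z'$ on $A$ and with $z$ elsewhere. For $J\subseteq[w]$, define $\varphi_J(A)=P(z^A)$ on the cube of subsets $A\subseteq J$. By (N1), the indicator of each leaf depends on at most $n$ gadgets, so $\deg\varphi_J\le n$ always.

*Step 1: if $J$ is a uniform set of a fixed size at most $w/n^2$, then w.h.p. $\deg\varphi_J\le\ell$.*

Fix a tree. Call $A\subseteq J$ *bad* if, in the evaluation of $P(z^A)$, the path in this tree tests more than $\ell$ gadgets of $J$. If no $A$ is bad, the tree contributes a polynomial of degree at most $\ell$. If some $A$ is bad, then so is every subset that agrees with it on the first $\ell$ of these gadgets. In that case at least a $2^{-\ell}$ fraction of the subsets is bad.

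For uniform $A\subseteq J$, the vector $z^A$ is independent of $J$, and its path tests at most $n$ gadgets. So $A$ is bad with probability at most $n^{\ell+1}n^{-2(\ell+1)}$. It follows that the tree has a bad subset with probability at most $2^\ell n^{-\ell-1}$. By (N3) and $\ell=5L$, a union bound over the trees gives $2^\ell/n=o(1)$.

For the remaining steps, let $J$ be a uniform set of size $w/n^3$.

*Step 2: w.h.p. $\|\varphi_J\|\le2C|P(z)|$.*

Draw a uniform sequence of disjoint sets $J_1,\dots,J_n$ of size $w/n^3$, and uniform subsets $A_i\subseteq J_i$. For $\omega\in\{0,1\}^n$, let
$$\psi(\omega)=P\big(z^{\bigcup_{i:\omega_i=1}A_i}\big).$$
Step 1, applied to $\bigcup_iJ_i$, shows that w.h.p. $\deg\psi\le\ell$.

Exchanging $z$ and $z'$ on a given set of gadgets preserves their joint law. So, for every fixed $\omega$ and $i$, the pair $(\psi(\omega),\psi(\omega\oplus e_i))$ has the law of $(P(z),P(z^A))$, where $A$ is a uniform subset of $J$. Lemma 6 now yields
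$$\Pr\big[|P(z^A)|>C|P(z)|\big]=o(1).\tag{4}$$

Whenever $(J,z,z')$ satisfies $\deg\varphi_J\le\ell$ and $\|\varphi_J\|>2C|P(z)|$, Fact 2 gives the event in (4) conditional probability at least $9^{1-\ell}/16$. This is a positive constant, so such triples have probability $o(1)$. Together with Step 1, this proves the claim.

*Step 3: for uniform $f\in J$, w.h.p. $\sum_a|P(z[f\leftarrow a])-P(z)|\le n^{-1/4}\|\varphi_J\|$.*

For a neutral state $a$, let $\varphi^a(A)=P(z^A[f\leftarrow a])$, for $A\subseteq J\setminus\{f\}$. Define
$$H=\|\varphi^{z_f}\|,\qquad I(a)=\|\varphi^a-\varphi^{z_f}\|,\qquad \eta(a)=\frac{I(a)}{H+I(a)},$$
with $0/0=0$. None of these depends on $z'_f$. The two halves of $\varphi_J$ are $\varphi^{z_f}$ and $\varphi^{z'_f}$, so
$$H/\sqrt2\le\|\varphi_J\|\le H+I(z'_f).\tag{5}$$

By (5), we have $\eta(z'_f)\le I(z'_f)/\|\varphi_J\|$. Fact 1 and $\deg\varphi_J\le n$ therefore give $\mathbb E\,\eta(z'_f)^2\le4n/|J|$. The state $z'_f$ is independent of the function $\eta$, and takes each neutral value with probability $\Omega(1/K)$. Hence
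$$\mathbb E\sum_a\eta(a)\le O(K)\,\mathbb E\,\eta(z'_f)\le O\big(K\sqrt{n/|J|}\big)=O(1/n).$$

So w.h.p. $\sum_a\eta(a)\le n^{-1/2}\le1/2$. In that case $I(a)\le2\eta(a)H$ for every $a$, and (5) gives
$$\sum_aI(a)\le3n^{-1/2}\|\varphi_J\|.$$
For uniform $A\subseteq J\setminus\{f\}$, the conditional expectation of $\sum_a|P(z^A[f\leftarrow a])-P(z^A)|$ is at most $\sum_aI(a)$. By Markov's inequality, this sum is w.h.p. at most $n^{-1/4}\|\varphi_J\|$. Finally, exchanging $z$ and $z'$ on $A$ preserves the joint law and $\|\varphi_J\|$, and turns $z^A$ into $z$. This proves the claim.

In Step 3, $f$ is uniform in $[w]$ and independent of $z$. Steps 2 and 3 prove the lemma, since $2Cn^{-1/4}\le1/8$ for large $n$. $\square$

### B.5 Completing the Proof

*Proof of Theorem 2.* Item 1 was shown in Section B.1. For item 2, it remains to prove that $\Pr[\mathcal C_f]=o(1)$.

By Lemmas 5 and 7, outside an event of probability $\zeta=o(1)$, the event $\mathcal C_f$ implies
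$$0<|P_f(z)|\le|P_g(z)|/2,$$
and in particular $|P_f(z)|<|P_g(z)|$.

Fix an integer $b$ and draw $g_1,\dots,g_b\in[w]$ uniformly and independently. Outside an event of probability at most $b\zeta$, the event $\mathcal C_f$ implies that $|P_f(z)|$ is the strict minimum of
$$|P_f(z)|,\ |P_{g_1}(z)|,\ \dots,\ |P_{g_b}(z)|.$$
These $b+1$ random variables are exchangeable, so the first is the strict minimum with probability at most $1/(b+1)$. Thus
$$\Pr[\mathcal C_f]\le b\zeta+\frac1{b+1}.$$
Since $b$ is arbitrary, $\Pr[\mathcal C_f]=o(1)$. By Lemma 3, the ensemble before normalization has accuracy at most $1/2+o(1)$ on $\mu$. $\square$
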